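# Time varying regression with feedback is at least as hard as learning noisy parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression whose coefficients follow unknown, stable linear dynamics. With independent Gaussian covariates the dynamics can be learned by least squares. We show that when the covariates depend on earlier labels, the model can encode learning parity with noise (LPN). First, learning to forecast time varying parameter vector autoregressions in polynomial time would solve LPN in polynomial time. These hard instances have singular process noise and exponentially large labels. Second, a known feedback rule with bounded covariates prevents polynomial time forecasting and estimation even for independent AR(1) coefficients with parameters $\pm1/2$, unless LPN on $n$ bits can be solved in time $2^{O(\sqrt n\log n)}$. For these well conditioned systems we give a polynomial time forecaster without feedback and a quasi-polynomial one with feedback. The latter is nearly optimal if LPN requires time $2^{n^{1-o(1)}}$.

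## 1 Introduction

A standard way to let a regression drift is to give its coefficients dynamics of their own:
$$
\beta_{t+1}=A_\star\beta_t+w_t,\qquad y_t=x_t^\top\beta_t+\epsilon_t. \tag{1}
$$
The states $\beta_t\in\mathbb R^d$ are hidden and $A_\star$ is unknown. Jadbabaie, Mania, Shah, and Sra [14] showed that the nonconvex likelihood of (1) can be bypassed. If $A_\star$ is stable and the covariates are i.i.d. Gaussian and independent of the noise, their covariance method (CM) estimates $A_\star$ with two least squares fits.

In many uses of (1) the covariates depend on earlier labels. Prices respond to past sales, and sensors are pointed according to past readings. The example most familiar in macroeconomics is the time varying parameter vector autoregression [16]:
$$
Y_t=\sum_{i=1}^pB_{t,i}Y_{t-i}+\epsilon_t\in\mathbb R^m,\qquad \beta_t=\operatorname{vec}(B_{t,1},\dots,B_{t,p}),\qquad \beta_{t+1}=A_\star\beta_t+w_t. \tag{2}
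$$
This is (1) with a vector label, lagged labels as covariates, and $d=m^2p$.

Such feedback changes neither the likelihood nor the Kalman filter. One might therefore expect the independence assumed by CM to be a technical convenience. We show that, under standard hardness assumptions, no polynomial time method can remove it in general.

**Main result (informal).** *Consider forecasting as well as the true Kalman filter, up to average error $1/\mathrm{poly}(d)$.*

1. *For (2) this is impossible in polynomial time unless LPN is solvable in polynomial time. This holds with $\|A_\star\|\le1/2$, unit observation noise, and a known, bounded, singular process noise covariance.*
2. *For (1) with $A_\star=\operatorname{diag}(\pm1/2)$, unit noise, and $\|x_t\|\le2$, polynomial time suffices without feedback and time $d^{O(\log d)}$ suffices with it. If LPN requires time $2^{n^{1-o(1)}}$, then for infinitely many $d$ a known feedback rule forces time $d^{(\log d)^{1-o(1)}}$.*

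The lower bounds apply to all forecasters, including those that never estimate $A_\star$. The data follow the model exactly, and polynomially many observations suffice if computation is free.

Section 2 states the hardness results and Section 3 presents the reduction they share. Section 4 gives the upper bounds, and Section 5 draws consequences for Expectation-Maximization (EM). The remaining proofs are in the appendices.

### 1.1 Notation

We write $y_{0:t}=(y_0,\dots,y_{t-1})$ and use $\|\cdot\|$ for the Euclidean and operator norms. The standard normal distribution function is $\Phi$, and $\Psi=2\Phi-1$. We repeatedly use
$$
\tfrac23\min\{1,|z|\}\le|\Psi(z)|\le\min\{1,|z|\}. \tag{3}
$$
For $s,a\in\mathbb F_2^n$ let $\chi_s(a)=(-1)^{\langle s,a\rangle}$. We set $\operatorname{sign}0=1$. The letter $c$ denotes positive universal constants, not always the same, and $n$ is sufficiently large throughout.

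### 1.2 What makes feedback challenging?

**Exogenous covariates.** Without feedback, the mean of $y_ty_{t-j}$ given the covariates is linear in the unknown matrix $\mathbb E\beta_t\beta_{t-j}^\top$. Every covariance that influences a forecast is therefore visible in a product of two labels.

**Feedback imitates conditioning.** Let $u,u'\in\mathbb R^2$ be standard Gaussian vectors with $\mathbb Eu'u^\top=\rho I$. Observe $u$, choose a unit vector $q\perp u$, and observe $\langle q,u'\rangle$. The outcome is $\mathcal N(0,1-\rho^2)$, as though $u$ had been zero, and it says nothing about the sign of $\rho$. By nesting this step we reveal a product of many signs while hiding all shorter products.

**Feedback through lags.** An autoregression leaves no freedom to choose $q$. We show that its own recursion can compute an orthogonal direction, as a vector of cofactors.

## 2 Hardness of forecasting and estimation

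**Assumptions.** The variables $w_t\sim\mathcal N(0,\Sigma_w)$, $\epsilon_t\sim\mathcal N(0,I)$, and $\beta_0\sim\mathcal N(0,\Sigma_\infty)$ are independent, where $\Sigma_\infty$ is the stationary covariance of the state. In (2) we set $Y_t=0$ for $t<0$. In (1) a *policy*, which does not know $A_\star$, chooses $x_t$ from the earlier data and independent randomness. The covariates are *exogenous* if the policy ignores the labels.

The *history* of a label consists of the earlier data and the current covariate. The policy's factors in the joint density do not involve the hidden states. Given its history, $y_t$ is therefore Gaussian, with the mean $\bar y_t$ and variance $v_t$ that the Kalman filter computes by treating the covariates as fixed.

**The task.** A forecaster computes $\hat y_t$ from the history. Its error is
$$
\mathrm{Err}_T=\mathbb E\sum_{t<T}\min\left\{1,\frac{(\hat y_t-\bar y_t)^2}{v_t}\right\},
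$$
summed over coordinates for vector labels. It *learns a family of systems to accuracy $\varepsilon$ in time $N$* if, at some horizon $1/\varepsilon\le T\le N$, it uses total time at most $N$ and has $\mathrm{Err}_T\le\varepsilon T$ on every member. It may know the family and the policy. Algorithms read real numbers to finite precision. Our simulations can be carried out to any precision with polynomial overhead, so we ignore rounding.

**The hard problem.** In $\mathrm{LPN}_n$ one receives independent samples $(a,\ell)$ with $a$ uniform in $\mathbb F_2^n$. There are two cases:

- For a fixed secret $s$, each $\ell$ equals $\chi_s(a)$, flipped with probability $1/4$.
- Each $\ell$ is an independent uniform sign.

The task is to identify the case with probability $2/3$. Up to polynomial overhead this is equivalent to finding $s$ [3]. The best known running time is $2^{O(n/\log n)}$ [4].

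**Theorem 1.** *There is a family of $2^n$ autoregressions (2), with $d\le\mathrm{poly}(n)$, that share a singular diagonal $\Sigma_w\preceq256I$ and have nilpotent transition matrices with $\|A_\star\|\le1/2$, such that the following holds. If a forecaster learns this family to accuracy $1/d$ in time $N$, then $\mathrm{LPN}_n$ can be solved in time $\mathrm{poly}(N)$.*

Theorem 1 involves no designed policy, since the covariates are just the lags. If LPN requires time $2^{n^{\Omega(1)}}$, then learning (2) requires time $2^{d^{\Omega(1)}}$.

Although the parameters in Theorem 1 are bounded, the instances are badly conditioned and their labels are exponentially large. The next result shows that hardness persists for the simplest dynamics if the policy is designed.

**Theorem 2.** *Let $r$ be a large integer, and set $k=2^{r-1}$, $n=k^2r^2$, and $d=kr2^{kr^2}$. There are a polynomial time policy with $\|x_t\|\le2$ and a family of $2^n$ systems (1), with $\Sigma_w=I$ and $A_\star$ diagonal with entries $\pm1/2$, such that the following holds for a universal constant $c$. If a forecaster learns this family to accuracy $d^{-c}$ in time $N$, then $\mathrm{LPN}_n$ can be solved in time $\mathrm{poly}(N)$.*

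Here $\log d=\Theta(\sqrt n\log n)$. Consecutive values of $n$ have bounded ratio, and a secret can be padded with zeros. A polynomial time forecaster would thus solve LPN in time $2^{O(\sqrt n\log n)}$ for all $n$. If LPN requires time $2^{n^{1-o(1)}}$, then $N\ge d^{(\log d)^{1-o(1)}}$.

The same construction applies to the estimation problem of [14]. The difficulty does not come from poor excitation, because the same covariates make estimation easy once they are replayed without feedback.

**Corollary 1.** *For the family and policy of Theorem 2 there is $T\le\mathrm{poly}(d)$ such that each of the following has probability at least $0.9$.*

1. *Exhaustive search over the family recovers $A_\star$ from $T$ observations.*
2. *If the realized covariates are applied to an independent trajectory of the system, CM returns $\widehat A$ with $\|\widehat A-A_\star\|<1/2$.*

*However, suppose an estimator uses only the original trajectory, of any length at most $N$, and runs in time $N$. If it achieves $\|\widehat A-A_\star\|<1/2$ with probability $1/2$ on every member, then $\mathrm{LPN}_n$ can be solved in time $\mathrm{poly}(d,N)$.*

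## 3 A meta-reduction from noisy parity to forecasting

Both constructions divide the data into episodes. Up to negligible error, the secret affects one label per episode, which we call a *target*. The following lemma explains why this suffices.

**Lemma 1.** *Consider systems indexed by $s\in\mathbb F_2^n$, a horizon $T$, and $M$ scalar targets at fixed positions. Suppose that:*

- *(Margin.) For every $s$ and every target $y$, some $\pm1$-valued function $\pi$ of its history satisfies $\mathbb E_s[\pi\operatorname{sign}y]\ge\gamma$.*
- *(Simulation.) An algorithm converts LPN samples into a data set. For secret $s$, its output is within total variation distance $\gamma/8$ of the data of system $s$. For uniform labels, the sign of each target is uniform given its history.*

*If a forecaster has $\mathrm{Err}_T\le\gamma^2M/16$ for every $s$, then $O(\gamma^{-2})$ runs of the simulator and the forecaster solve $\mathrm{LPN}_n$.*

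*Proof.* Let $S$ be the average of $\operatorname{sign}(\hat y)\operatorname{sign}(y)$ over the targets. Under system $s$, the conditional mean of $\operatorname{sign}y$ is $\Psi(\bar y/\sqrt v)$, so $\mathbb E_s|\Psi(\bar y/\sqrt v)|\ge\gamma$. If $\hat y$ and $\bar y$ have different signs, then $|\bar y|\le|\hat y-\bar y|$. Hence (3) gives
$$
\operatorname{sign}(\hat y)\,\Psi(\bar y/\sqrt v)\ge|\Psi(\bar y/\sqrt v)|-2\min\{1,|\hat y-\bar y|/\sqrt v\}.
$$
By Cauchy–Schwarz, $\mathbb E_sS\ge\gamma-2\sqrt{\mathrm{Err}_T/M}\ge\gamma/2$. On simulated data, the mean of $S$ is therefore at least $\gamma/4$ when there is a secret. It is zero when the labels are uniform. Averaging $O(\gamma^{-2})$ independent runs separates the cases. A forecaster that exceeds its time bound is stopped and its remaining forecasts are set to zero. ∎

The targets are Gaussian, while LPN labels are bits. We convert them with a simple rejection kernel in the sense of [5].

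**Lemma 2.** *Given an LPN sample $(a,\ell)$ and a number $|\mu|\le1/n$ chosen without looking at $\ell$, one can efficiently draw $X$ with the following conditional law given $(a,\mu)$. For secret $s$, it is within total variation distance $2^{-n}$ of $\mathcal N(\chi_s(a)\mu,1)$. For uniform $\ell$, it is symmetric.*

*Proof.* Under $\mathcal N(\chi_s(a)\mu,1)$ the law of $R=|X|$ does not depend on $s$, and $\mathbb E[\operatorname{sign}X\mid R]=\chi_s(a)\tanh(\mu R)$. Draw $R$, then draw a sign $e$ with mean $2\tanh(\mu R)$ clipped to $[-1,1]$, and return $R\ell e$. Since $\mathbb E[\ell\mid a]=\chi_s(a)/2$, the law is exact unless clipping occurs. Clipping requires $R>n/2$, which has probability at most $2^{-n}$. The output is symmetric when $\ell$ is uniform. ∎

In both hardness proofs we may assume $T\le2^{c_0n}$ for any fixed $c_0>0$. Otherwise exhaustive search already solves $\mathrm{LPN}_n$ in time $\mathrm{poly}(N)$.

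## 4 Forecasting with more time or without feedback

A standard mixture argument shows that the obstacle is purely computational.

**Proposition 1.** *For any family of $2^n$ systems and any policy, some forecaster has $\mathrm{Err}_T\le4n$ per label coordinate, for all $T$.*

*Proof.* Let $P_t$ be the true predictive law and $Q_t$ the Bayesian one under the uniform prior. The mixture likelihood is at least $2^{-n}$ times the true likelihood, so $\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le n\log2$. Forecast each coordinate by its median under $Q_t$, and put $z=(\hat y_t-\bar y_t)/\sqrt{v_t}$. Then $|\Psi(z)|/2\le\mathrm{TV}(P_t,Q_t)$. Pinsker's inequality and (3) give $\min\{1,z^2\}\le\frac92\mathrm{KL}(P_t\|Q_t)$. ∎

The next result covers a class containing the systems of Theorem 2. It confirms that feedback causes their hardness and that the quasi-polynomial lower bound is nearly tight.

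**Theorem 3.** *Consider all systems (1) with $d\ge2$, $\|A_\star\|\le1/2$, $\Sigma_w\preceq I$, and $\|x_t\|\le2$.*

1. *For arbitrary exogenous covariates, a forecaster running in time $\mathrm{poly}(d,T)$ has $\mathrm{Err}_T\le cd^2\log^8(2dT)$.*
2. *For an arbitrary unknown policy and $\varepsilon\in(0,1)$, the class can be learned to accuracy $\varepsilon$ in time $(d/\varepsilon)^{c\log(d/\varepsilon)}$.*

We record two facts about this class. Define the symmetric matrix $K$ by
$$
K_{tu}=x_t^\top A_\star^{t-u}\Sigma_\infty x_u+\mathbf 1\{t=u\},\qquad t\ge u.
$$
The matrix $K-I$ is positive semidefinite with entries at most $\frac{16}3\,2^{-|t-u|}$ in magnitude. Hence $I\preceq K\preceq17I$ for all realized covariates. For fixed exogenous covariates the labels are $\mathcal N(0,K)$, so the variance formula for Gaussian quadratic forms gives
$$
\operatorname{Var}\Big(\sum_t\alpha_ty_ty_{t-j}\Big)\le2\cdot17^2\|\alpha\|^2\quad\text{for all }\alpha\text{ and }j\ge0. \tag{4}
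$$

## 5 Expectation-Maximization (EM)

An EM iteration depends only on the realized covariates and labels. It is thus equally valid with or without feedback, which makes it the natural candidate when CM no longer applies. Jadbabaie et al. asked how well EM must be initialized.

Under feedback, Corollary 1 shows that finding an adequate initialization can itself be intractable. Unless LPN can be solved in time $2^{O(\sqrt n\log n)}$, no polynomial time combination of initialization, restarts, and EM iterations estimates every $A_\star=\operatorname{diag}(\pm1/2)$ to error below $1/2$. The same holds for Markov chain Monte Carlo. Theorem 1 gives the corresponding conclusion for the forecasts these methods produce in (2).

## 6 Related work

The closest work is [14]. Sattar, Jedra, and Dean [19] study an actuated version of (1), and the tutorial [20] surveys finite sample results for bilinear observations. With a constant observation map, efficient prediction and identification are possible under suitable conditions even for marginally stable systems [2, 11]. Tsiamis and Pappas [22] exhibit linear systems that require exponentially many samples, which is a statistical obstacle. We know of no earlier computational lower bound for forecasting (1) or (2) from well specified data.

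Embedding noisy parity in a hidden state model goes back to Kearns et al. [15] and Mossel and Roch [17]. Sharan et al. [21] and Han, Jiang, and Wu [12] prove hardness of prediction for hidden Markov models. There a discrete hidden state carries out the computation. Here the hidden state is Gaussian, evolves linearly, and receives no input.

That feedback leaves the likelihood unchanged is an instance of Rubin's ignorability [18]. Verchand et al. [23] prove statistical query lower bounds for Gaussian estimation under an unknown missingness mechanism. Our mechanisms are known and ignorable.

Several devices in the proofs come from other fields. The masks in Appendix A combine noise flooding [1] with an encoding reminiscent of partial garbling [13]. The passage from Boolean to Gaussian inputs follows an idea of Daniely and Vardi [9]. The nested merges in Appendix B are modelled on quantum repeaters [6]. The first part of Theorem 3 applies the regressions of CM at several lags, and the second uses standard polynomial regression.

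## 7 Conclusion and open questions

Feedback is invisible in the likelihood of time varying regression, yet it can decide whether the model is efficiently learnable. Assuming LPN is hard, lagged labels already make forecasting intractable in the worst case. Under a subexponential assumption, a known policy does so for independent AR(1) coefficients.

Theorem 1 has natural covariates but badly conditioned dynamics, while Theorem 2 has natural dynamics but a designed policy. This leaves several questions.

- Does (2) remain hard when $\Sigma_w$ is well conditioned and the labels are polynomially bounded?
- Applications often fix $A_\star=I$ and estimate only the noise covariances [8]. Our results do not cover this case. Is it tractable under feedback?
- Does a small unobserved random perturbation of the covariates restore polynomial time learnability for every policy?

## Appendix A. Proof of Theorem 1

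We first hide a parity in an acyclic network with Gaussian weights. We then build an autoregression that starts a fresh copy of the network at every time step.

### A.1 Hiding a parity in a network

A *network* has nodes $0,\dots,V$ and vectors $b_{kl}\in\mathbb R^q$ for $k<l$. For $\omega\sim\mathcal N(0,I_q)$ its values are
$$
f_0=1,\qquad f_l=\sum_{k<l}\langle b_{kl},\omega\rangle f_k.
$$

**Lemma 3.** *There are $V,q\le\mathrm{poly}(n)$ and $1\le\Lambda\le2^{\mathrm{poly}(n)}$ such that each $s\in\mathbb F_2^n$ has a network with $\|b_{kl}\|\le\Lambda$, and functions $g\in\mathbb R^n$, $Z\in\mathbb R^{(n+1)\times(n+1)}$, $X\in\mathbb R$ of $\omega$, with the following properties.*

*(a) The values $f_1,\dots,f_{V-1}$ are efficiently computable polynomials in $(g,Z)$, and these polynomials do not depend on $s$. They include $g_1,\dots,g_n$ and $\det Z$. The last value is $f_V=X\det Z$.*

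*(b) The law of $(g,Z,X)$ is within total variation distance $2^{-cn}$ of the following law. The vector $g\sim\mathcal N(0,I)$ and the columns $z_j\sim\mathcal N(0,4^{nj}I)$, $0\le j\le n$, are independent. Given these, $X\sim\mathcal N(\chi_s(a)\mu,1)$, where*
$$
a_j=\mathbf 1\{g_j<0\},\qquad \mu=\frac1n\prod_{j=1}^n\Phi(n^3|g_j|-n).
$$

*Proof.* **Inputs.** Truncating the Taylor series of $\Phi$ after $O(n^8)$ terms gives a polynomial $P$, with coefficients at most $2^{\mathrm{poly}(n)}$, such that $|P(x)-\Phi(n^3x-n)|\le e^{-n^2/2}$ on $[-n,n]$. Let $g\sim\mathcal N(0,I_n)$ and
$$
\phi_j=P(g_j)+(-1)^{s_j}P(-g_j)=:\sum_h\lambda_{jh}g_j^h.
$$
If $|g_j|\le n$, then $\phi_j$ is within $3e^{-n^2/2}$ of $(-1)^{s_ja_j}\Phi(n^3|g_j|-n)$. Thus, except with probability $2ne^{-n^2/2}$,
$$
\max_j|\phi_j|\le2,\qquad\Big|\frac1n\prod_j\phi_j-\chi_s(a)\mu\Big|\le2^{-n}. \tag{5}
$$

**Masks.** Independently draw $\xi\sim\mathcal N(0,1)$ and $u_j\sim\mathcal N(0,4^{nj}I_{n+1})$ for $0\le j\le n$. The vector $\omega$ collects $g$, $\xi$, and the standardized $u_j$. Define
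$$
z_0=u_0,\qquad z_j=u_j-\phi_ju_{j-1},\qquad X=\frac1n\prod_j\phi_j+\xi.
$$
Given $g,z_0,\dots,z_{j-1}$, the column $z_j$ is $\mathcal N(-\phi_ju_{j-1},4^{nj}I)$. Fix $g$ satisfying (5). By the chain rule, the KL divergence of the law of $Z$ from the product law in (b) is
$$
\sum_{j=1}^n\frac{\phi_j^2\,\mathbb E\|u_{j-1}\|^2}{2\cdot4^{nj}}\le2n(n+1)4^{-n}.
$$
Given $g$, the variable $X$ is independent of $Z$. Pinsker's inequality and (5) prove (b).

**Removing the masks.** Unrolling the recursion gives
$$
u_n=z_n+\phi_nz_{n-1}+\dots+(\phi_n\cdots\phi_1)z_0.
$$
Let $C_1,\dots,C_{n+1}$ be the cofactors of the first column of $Z=[z_0,\dots,z_n]$. Their vector is orthogonal to $z_1,\dots,z_n$, and its inner product with $z_0$ is $\det Z$. Therefore
$$
\frac1n\sum_iu_{n,i}C_i+\xi\det Z=X\det Z. \tag{6}
$$
The weights $u_{n,i}/n$ and $\xi$ are linear in $\omega$. So (6) defines the last node, provided we have nodes for $\det Z$ and the $C_i$.

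**Computing determinants.** We use a theorem of Mahajan and Vinay [10]. The determinant of a square matrix is the sum, over source-to-sink paths in an explicit acyclic graph of polynomial size, of the product of the edge labels. After contracting the unit edges at the source and merging the two signed sinks, every label is plus or minus a matrix entry.

Take these graphs for $\det Z$ and the $C_i$, with node $0$ as their common source. For each of their nodes, with value $D$, add nodes with values $Dg_j^h$ for all $j$ and $1\le h\le\deg P$. Each is obtained from the preceding power by an edge of weight $g_j$.

An edge labelled $z_{0,i}$ already has a weight linear in $\omega$. For $j\ge1$, implement an edge labelled $z_{j,i}$ through
$$
z_{j,i}D=u_{j,i}\,D-\sum_h(\lambda_{jh}u_{j-1,i})\,Dg_j^h,
$$
adding the weights of parallel edges. All weights are now linear in $\omega$, with coefficients at most $2^{\mathrm{poly}(n)}$. Every node before the last has a value that is a fixed polynomial in $(g,Z)$. This proves (a). ∎

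### A.2 Embedding the network in an autoregression

Set $\eta=2^{-n}$ and $\delta=\eta^24^{-V}/(V\Lambda)$. Let $J\le\mathrm{poly}(n)$ be the least integer with $2^J\ge4^n\delta^{-V}$. The autoregression has $p=qV$ lags and $m=J+V+2$ variables:

- amplifier variables $H^0,\dots,H^J$;
- node variables $Y^1,\dots,Y^V$, with the convention $Y^0=H^J$;
- one variable $Y^*$, whose coefficients serve as memory.

Let $\omega_t\sim\mathcal N(0,I_q)$ and $\alpha_t^i\sim\mathcal N(0,256)$ be independent for all integers $t$, and put
$$
S_t=\eta\,(\omega_t,\ 4^{-1}\omega_{t-1},\ \dots,\ 4^{-(V-1)}\omega_{t-V+1})\in\mathbb R^p.
$$
With each $\epsilon$ denoting a separate standard Gaussian, the equations for $t\ge0$ are
$$
\begin{aligned}
H_t^0&=\epsilon,\qquad H_t^i=\alpha_t^iH_{t-1}^{i-1}+\epsilon,\\
Y_t^l&=\sum_{k<l}\delta^{l-k}\langle b_{kl},\omega_{t-l}\rangle\,Y^k_{t-(l-k)}+\epsilon,\\
Y_t^*&=\langle S_t,(H^0_{t-1},\dots,H^0_{t-p})\rangle+\epsilon.
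\end{aligned} \tag{7}
$$
All other coefficients are zero.

These coefficients form a stationary solution of $\beta_{t+1}=A_\star\beta_t+w_t$. The $\alpha^i_t$ and the first block of $S_t$ are pure process noise, so $\Sigma_w\preceq256I$ is diagonal and does not depend on $s$. The other blocks of $S_t$ come from $S_{t-1}$ by a shift of norm $1/4$. Each of the at most $V^2$ edge coefficients is a linear function of $S_{t-1}$ with norm at most $\delta\Lambda4^V/\eta=\eta/V$. Hence $A_\star$ is nilpotent and $\|A_\star\|\le1/4+\eta\le1/2$.

Episode $t$ consists of the labels $Y^l_{t+l}$ for $1\le l\le V$. Define an *ideal* process by keeping the amplifier and setting, at nonnegative times,
$$
Y^l_{t+l}=\delta^lH_t^Jf_l(\omega_t)+\epsilon,\qquad Y_t^*=\epsilon. \tag{8}
$$
We bound the KL divergence of (8) from (7), conditionally on the coefficients and the amplifier. Both processes have unit conditional variances. Along an ideal trajectory, their conditional means for $Y^l_{t+l}$ differ by
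$$
\sum_{1\le k<l}\delta^{l-k}\langle b_{kl},\omega_t\rangle\,\epsilon^k_{t+k},
$$
where $\epsilon^k_{t+k}$ is the noise of node $k$ in (8), taken as zero at negative times. The expected divergence is thus at most $\delta^2V^2\Lambda^2\le\eta^2$ per episode. Each $Y_t^*$ contributes at most $q\eta^2$. By Pinsker's inequality, the first $T$ observations of the two processes are within total variation distance $T2^{-cn}$.

### A.3 Putting it all together

The targets are the labels $Y^V_{t+V}$ with $t\ge J$. Since $T\ge d\ge2(J+V)$, there are $M\ge T/2$ of them.

**Simulation.** Sample the amplifier, whose law does not depend on $s$. For each episode take an LPN sample $(a,\ell)$. Draw $g$ with the signs prescribed by $a$, draw $Z$ from the product law of Lemma 3(b), and draw $X$ by Lemma 2. Compute the node values by Lemma 3(a) and output (8).

For secret $s$, the total variation error is at most $T2^{-cn}$. This is exponentially small because we may assume $T\le2^{c_0n}$. For uniform labels, each $X$ is symmetric given the other variables and enters only the last node of its episode. The sign of each target is then uniform given its history.

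**Margin.** A standard Gaussian $G$ satisfies $\mathbb E|G|^{-1/2}<2$. Given $H^{i-1}_{t-1}$, the variable $H_t^i$ is a centered Gaussian with standard deviation at least $16|H^{i-1}_{t-1}|$. Induction gives $\mathbb E|H_t^J|^{-1/2}\le2^{1-J}$ for $t\ge J$. By Markov's inequality, $|H_t^J|\ge2^J$ except with probability $2^{1-J/2}$.

Under the law in Lemma 3(b), $|\det Z|$ is $2^{n^2(n+1)/2}$ times a product of $n+1$ chi variables. Each of these is at least $2^{-n/4}$ except with probability $2^{-n/4}$. Hence, with probability $1-2^{-cn}$,
$$
|H_t^J|\ge2^J,\qquad|\det Z|\ge1,\qquad|X|\ge2^{-n},\qquad\min_j|g_j|\ge2^{-n},
$$
and every observation noise in the episode has magnitude below $2^n$.

On this event the signals in (8) at the nodes $g_j$, $\det Z$, and $X\det Z$ have magnitude at least $2^n$, so the noise does not change their signs. The history therefore reveals $a$ and $\operatorname{sign}(H_t^J\det Z)$. Let $\pi=\chi_s(a)\operatorname{sign}(H_t^J\det Z)$, computed from the observed signs.

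With probability at least $1/2$ all $|g_j|\ge2/n^2$, and then $\mu\ge1/(2n)$. By (3) and the total variation bounds,
$$
\mathbb E_s[\pi\operatorname{sign}Y^V_{t+V}]\ge\mathbb E\Psi(\mu)-2^{-cn}\ge\frac1{7n}=:\gamma.
$$
Finally, $d\ge32/\gamma^2$, so $\mathrm{Err}_T\le T/d$ implies $\mathrm{Err}_T\le\gamma^2M/16$. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $b=kr^2$, so $n=kb$, and split the secret into $s_1,\dots,s_k\in\mathbb F_2^b$. For each $j\le k$ and $a_j\in\mathbb F_2^b$, the state has a group of $r$ coordinates with diagonal entry $\frac12\chi_{s_j}(a_j)$. This gives $d=kr2^b$ independent coordinates, each with variance $4/3$.

### B.1 The schedule of an episode

The policy draws $a=(a_1,\dots,a_k)$ uniformly. We call the group $(j,a_j)$ *link $j$*, denote its state by $U_t^j\in\mathbb R^r$, and put $\sigma_j=\chi_{s_j}(a_j)$. To *read* a linear function of the state is to use it as the covariate. At all unmentioned times $x_t=0$.

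Place the links at the leaves of a complete binary tree and visit the internal nodes in post-order. Each visit is a *round* lasting $2r+2$ steps. A round at height $h$ makes $r-h+1$ reads, two steps apart. They involve the rightmost link of the left subtree and the leftmost link of the right subtree. Reads occur at even times if $h=1$ and at odd times otherwise. The episode ends with two single-read rounds at odd times, first of link $1$ and then of link $k$.

Every link takes part in exactly two rounds, first at even times and then at odd times. Its two *ports* are its state at the last read of the first round and its state at the first read of the second. A port is called left or right according to the side on which its round joins the link. The two final reads use the outer ports of the chain.

The ports of link $j$ are an odd time $\tau_j$ apart, so their cross-covariance is $\frac43\sigma_j2^{-\tau_j}I_r$. For each $h\ge2$, there are $2k/2^h$ links whose second round has height $h$. Both rounds of such a link lie in one subtree of height $h$, so $\tau_j\le2^h(2r+2)$. The two end links have $\tau_j=O(kr)$. Therefore
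$$
\sum_j\tau_j=O(kr^2). \tag{9}
$$

Consider a round at an internal node, with ports $G,G'$. Fix two orthonormal families $(q_i)$ and $(q_i')$ before the round begins. We claim that the policy can observe
$$
z_i=\langle q_i,G\rangle+\langle q_i',G'\rangle+\sqrt\nu\,\zeta_i,\qquad\nu=4^{2r+1}, \tag{10}
$$
where the $\zeta_i$ are i.i.d. standard Gaussians, independent of all ports and of the earlier labels of the episode.

Read $i$ occurs at an even distance $e_i\le2r$ from the time of the ports. By the Markov property and reversibility, the state of the first link is then $2^{-e_i}G+\xi_i$, where $\xi_i\sim\mathcal N(0,\frac43(1-4^{-e_i})I_r)$. The residuals $\xi_i$ are independent of all ports and of the residuals of other rounds. Their coordinates are i.i.d. processes, so their projections on the orthogonal vectors $q_i$ are independent. The same holds for the second link.

Use the covariate $\theta_i(q_i,q_i')$ and multiply the label by $2^{e_i}/\theta_i$. The resulting noise variance is
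$$
4^{e_i}\left(\tfrac83(1-4^{-e_i})+\theta_i^{-2}\right).
$$
It is below $\nu$ at $\theta_i=1$, so some $\theta_i\in(0,1]$, not depending on $s$, makes it equal to $\nu$. This proves (10).

### B.2 Merging without leakage

We maintain the following invariant. Each maximal completed subtree of height $h$ has vectors $L,R\in\mathbb R^{r-h}$. They are the coordinates of its two outer ports in orthonormal frames known to the policy. Conditionally on the labels of the episode so far:

- different subtrees have independent pairs $(L,R)$;
- the pairs $(L_i,R_i)$ are i.i.d. centered Gaussians, with known variances at most $4/3$;
- their covariance is a known constant times the product of the $\sigma_j$ in the subtree.

The known variances and constants are deterministic and do not depend on $s$ or $a$. The invariant holds for single links.

To merge $(L,R)$ and $(L',R')$, with covariances $\kappa$ and $\kappa'$, use (10) to observe $z=R+L'+\sqrt\nu\,\zeta$. Its conditional law is $\mathcal N(0,\lambda I)$ for a known $\nu\le\lambda\le2\nu$. In particular, this law does not depend on $s$. Gaussian regression gives
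$$
L=\frac\kappa\lambda z+\tilde L,\qquad R'=\frac{\kappa'}\lambda z+\tilde R.
$$
The pairs $(\tilde L_i,\tilde R_i)$ are i.i.d., centered, and independent of $z$. Their covariance is $-\kappa\kappa'/\lambda$. Their variances are the old ones minus $\kappa^2/\lambda$ and $\kappa'^2/\lambda$, which do not depend on the signs.

Let $O$ be a matrix whose columns form an orthonormal basis of $z^\perp$, chosen by a fixed rule. This is the step that uses feedback. Since $O^\top z=0$,
$$
O^\top L=O^\top\tilde L,\qquad O^\top R'=O^\top\tilde R.
$$
These vectors satisfy the invariant for the merged subtree.

At the root, $L$ and $R$ are scalars with covariance $\chi_s(a)\kappa_0$ for a known $\kappa_0$. By (9),
$$
1\ge|\kappa_0|\ge2^{-\sum_j\tau_j}(2\nu)^{-k}\ge d^{-c}.
$$
The final reads are $y'=L+\epsilon$ and the target $y=\theta R+\epsilon$, where $\theta=\min\{1,1/|y'|\}/n$. Given the earlier part of the episode, the target is a known positive multiple of $\mathcal N(\chi_s(a)\mu,1)$. Here $\mu$ is a known function of $y'$ with $|\mu|\le1/n$.

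When $|y'|\ge1$, which has probability at least $0.3$, we have $|\mu|\ge|\kappa_0|/(4n)$. The covariates reveal $a$. By (3), the predictor $\pi=\chi_s(a)\operatorname{sign}\mu$ has margin at least
$$
\gamma=|\kappa_0|/(20n)\ge d^{-c}.
$$

### B.3 Putting it all together

A *cycle* consists of one episode followed by the probes below, which are needed only for Corollary 1.

1. For all $i$, a single read of $e_i$, and for all $i<j$, a single read of $e_i+e_j$. Here $e_i$ denotes a standard basis vector.
2. For all $i\ne j$, a read of $e_i$ followed immediately by a read of $e_j$.
3. For all $i$, with $i'\ne i$ in the same group, reads of $e_{i'}$ and $e_i$ at relative times $0$ and $2$. At time $3$, read a unit vector $u$ on these two coordinates with $(u_{i'},u_i)\perp(y_0/4,y_2)$.

The law of each probe does not depend on $s$. For the third kind, the conditional mean of the two coordinates at time $3$ is $\pm\frac27(y_0/4,y_2)$, which is orthogonal to $u$. Their conditional covariance does not involve the sign.

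Follow every episode and every probe by $n$ idle steps. A cycle then has length at most $d^3$. States at least $n$ steps apart have mutual information at most $d4^{-n}$. By the Markov property and Pinsker's inequality, making all episodes and probes independent changes the law of the data by at most $\sqrt{Td}\,2^{-n}$ in total variation.

The simulator runs the policy with $a$ taken from an LPN sample. It draws each target by Lemma 2 and every other label from its known conditional law. For $T\le2^{n/4}$ its error is at most $\sqrt{Td}\,2^{-n}+T2^{-n}\le\gamma/8$, since $d=2^{o(n)}$. For uniform LPN labels, the sign of each target is uniform given its history.

Take $\varepsilon\le\gamma^2/(32d^3)$. If $T\ge1/\varepsilon$, there are $M\ge T/(2d^3)$ targets, and $\varepsilon T\le\gamma^2M/16$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Corollary 1

Use $M$ cycles, where $M$ is a sufficiently large power of $d$. As in Section B.3, we may treat all episodes and probes as independent.

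**Exhaustive search.** For each candidate $s'$, average $\chi_{s'}(a)\operatorname{sign}(\mu)\operatorname{sign}(y)$ over the targets. Since $\mu$ is independent of $a$, the mean is at least $\gamma$ for $s'=s$ and zero otherwise. Hoeffding's inequality and a union bound show that $M\ge cn/\gamma^2$ suffices.

**Replay.** For symmetric $Q$, the first kind of probe measures $Q_{ii}$ and $Q_{ii}+Q_{jj}+2Q_{ij}$. Hence $\sum_t(x_t^\top Qx_t)^2\ge cM\|Q\|_F^2/d$.

For arbitrary $Q$, the second kind measures every off-diagonal entry through $x_{t+1}^\top Qx_t$. The third measures $u_iQ_{ii}+u_{i'}Q_{i'i}$. We have $|u_i|\ge1/5$ whenever $|y_0|\ge|y_2|$, an event of probability $1/2$. With probability $1-de^{-cM}$, this event occurs in at least $M/4$ cycles for every $i$. In that case $\sum_t(x_{t+1}^\top Qx_t)^2\ge cM\|Q\|_F^2$.

CM regresses $y_t^2-1$ on $x_tx_t^\top$ and $y_{t+1}y_t$ on $x_{t+1}x_t^\top$. It then multiplies the second estimate by the inverse of the first. On the independent trajectory both regressions are unbiased. By (4) and the design bounds above, their mean squared Frobenius errors are at most $cd^3/M$. Since $\Sigma_\infty=\frac43I$, Markov's inequality gives the claim.

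**Hardness.** If $\|\widehat A-A_\star\|<1/2$, the diagonal signs of $\widehat A$ determine $s$. Run the estimator on the simulated data of Section B.3 and test the resulting secret on fresh LPN samples. A constant number of repetitions solves $\mathrm{LPN}_n$. ∎

## Appendix D. Proof of Theorem 3

Under any policy, $\bar y_t=\langle k_t,y_{0:t}\rangle$ with $k_t^\top=K_{t,0:t}K_{0:t,0:t}^{-1}$. We also have $v_t\ge1$ and $|y_t|\le2\|\beta_t\|+|\epsilon_t|$, so $\mathbb Ey_t^2\le cd$.

### D.1 Reduction to a short window

Let $L=\log(2dT)$, $D_0=\lceil cL\rceil$, and $w=D_0^2$. Define $k_t'$ like $k_t$, using only the times in $[t-w,t]$ and padding with zeros.

Deleting the entries of $K$ with $|t-u|>D_0$ changes it by at most $11\cdot2^{-D_0}$ in operator norm. After this deletion, replace the inverse in $k_t$ or $k_t'$ by the first $D_0$ terms of
$$
Q^{-1}=\frac1{17}\sum_{i\ge0}(I-Q/17)^i. \tag{11}
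$$
Each vector changes by an amount exponentially small in $D_0$. The two approximations coincide, because both are sums over paths from $t$ with at most $D_0$ steps of length at most $D_0$. For a large enough constant in $D_0$, it follows that
$$
\sum_{t<T}\mathbb E\langle k_t-k_t',y_{0:t}\rangle^2\le1.
$$
It therefore suffices to approximate $\langle k_t',y_{0:t}\rangle$.

### D.2 Exogenous covariates

Condition on the covariates and fix a lag $j\le w$. Put
$$
f_t=\operatorname{vec}(x_tx_{t-j}^\top),\qquad\vartheta=\operatorname{vec}(A_\star^j\Sigma_\infty),\qquad G_t=\frac1dI+\sum_{j\le u\le t}f_uf_u^\top.
$$
Before seeing $y_t$, compute
$$
\widehat K_{t,t-j}=\mathbf 1\{j=0\}+f_t^\top G_t^{-1}\sum_{j\le u<t}f_u\,(y_uy_{u-j}-\mathbf 1\{j=0\}).
$$
By (4), its variance is at most $cf_t^\top G_t^{-1}f_t$. Its bias is $-f_t^\top G_t^{-1}Q\vartheta$, where $Q=I/d+f_tf_t^\top\preceq G_t$. The squared bias is therefore at most $(f_t^\top G_t^{-1}f_t)\,\vartheta^\top Q\vartheta\le cf_t^\top G_t^{-1}f_t$. Since $f_t^\top G_t^{-1}f_t\le\log\det G_t-\log\det G_{t-1}$,
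$$
\sum_t\mathbb E(\widehat K_{t,t-j}-K_{t,t-j})^2\le cd^2L.
$$

At time $t$, assemble these estimates into a symmetric matrix on the window and clip its eigenvalues to $[1,17]$. Clipping does not increase the Frobenius error. Forecast by substituting this matrix into the formula for $k_t'$, which is Lipschitz on this set with a universal constant.

There are $w+1$ lags, and each entry belongs to at most $w+1$ windows. The expected squared errors of the weight vectors thus sum to at most $cw^2d^2L$. With probability $1-1/T$, all labels satisfy $y_t^2\le cL$. The complementary event contributes at most one to $\mathrm{Err}_T$. Hence $\mathrm{Err}_T\le cw^3d^2L^2\le cd^2L^8$.

### D.3 Arbitrary feedback

In $k_t'$, truncate (11) after $D=\lceil c\log(dw/\varepsilon)\rceil$ terms. The resulting forecast differs from $\langle k_t',y_{0:t}\rangle$ by at most $\varepsilon/4$ in mean square.

Pad the data with zeros at negative times. The truncated forecast is then a fixed polynomial of the window, linear in the labels and of degree at most $2D$ in the covariates. Write it as $\langle\vartheta,f_t\rangle$, where $f_t\in\mathbb R^F$ lists the monomials. Both $F$ and $\|\vartheta\|$ are at most $(dw)^{cD}$.

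Run the Vovk–Azoury–Warmuth forecaster on these features. By [7, Theorem 11.8], on every sequence it satisfies
$$
\sum_t(\hat y_t-y_t)^2-\sum_t(\langle\vartheta,f_t\rangle-y_t)^2\le\|\vartheta\|^2+F\max_ty_t^2\,\log\Big(1+\frac TF\max_t\|f_t\|^2\Big).
$$
Since $y_t-\bar y_t$ has conditional mean zero, the expectation of the left side is unchanged when $y_t$ is replaced by $\bar y_t$. On the right side, $\|f_t\|^2\le F16^D\max_uy_u^2$ and $\mathbb E\max_ty_t^4\le c(dL)^2$. Therefore
$$
\mathrm{Err}_T\le\varepsilon T/2+2+(dw)^{cD}.
$$
For $T=\lceil(d/\varepsilon)^{C\log(d/\varepsilon)}\rceil$ with $C$ a sufficiently large constant, this is at most $\varepsilon T$. The running time is polynomial in $F$ and $T$, which completes the proof. ∎
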